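\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{op}{Open Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\hB}{\widehat B}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SC}{SC}
\allowdisplaybreaks

\title{Players Remember, Neurons Do Not:\\ From Congestion Games with Failures to Nonnegative Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep linear network with nonnegative normalized weights can be read as a congestion game, and a network whose neurons switch off at random as a congestion game with failures. The two objects differ in one respect: a player chooses a whole path, while a neuron forwards all its traffic by a single rule. We ask what this difference costs. Failures leave the equilibrium predictor of the game unchanged and multiply its cost by $(1+\kappa/n)^L$, where $n$ is the width, $L$ the depth and $\kappa$ the odds of failure. For the best weights that compute a matrix $B$, the factor is instead $(1+\kappa r/n)^L$, up to rounding of $n/r$ and a polynomial in $L/n$, where $r$ is the \emph{nonnegative rank} of $B$. The bound is uniform over all depths and widths. Once $L/n$ exceeds a constant determined by the data and $\kappa$, every minimizer of the expected loss is exactly a constant predictor. For weights of arbitrary sign we obtain an exact formula, in which the ordinary rank replaces the nonnegative rank.
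\end{abstract}

\section{Introduction}
Game theory offers a convenient language for the loss of a deep neural network (DNN). Vesseron, Redko and Laclau \cite{VRL} turn a linear network with nonnegative normalized weights into a non-atomic congestion game. Each input feature is a population, each path is a strategy, and the loss is the social cost. They represent activation functions by resources that can fail, following the random-path model of \cite{Choromanska,Kawaguchi}. They then study the \emph{loss of the expected output}, which is a constant multiple of the loss of the linear network.

The players of a game with failures, however, pay the \emph{expected loss}, and this depends on how their paths overlap. Here the game has more freedom than the network. Players from different populations may cross the same neuron and then go their separate ways. Weights cannot arrange this, because a neuron does not know where its traffic came from. Without failures the difference is invisible, since a wide enough network realizes every assignment of inputs to outputs. This suggests a question: \emph{when neurons fail, how much more than the players do the weights pay for the same assignment?}

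We answer this question for independent failures. The players protect themselves by all spreading over the whole of each layer. A network can divide its layers into separate lanes, and spread the traffic within each lane. Computing a matrix $B$ in this way takes $\rank_+(B)$ lanes, and narrower lanes are noisier. Our main theorem shows that no choice of weights improves on this construction by more than a polynomial in the depth-to-width ratio, while the cost itself is exponential in that ratio. In particular, the nonnegative rank of any stochastic matrix can be read off the growth rate of an optimal second moment.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the results, and Section 5 lists questions that they leave open. The longer proofs are in the Appendix.

\section{Related work}
\paragraph{Failures and dropout}
Congestion games with failing resources go back at least to \cite{Penn}. Their use as a model of DNNs is due to \cite{VRL}. Independent failure of neurons is also known as dropout \cite{Srivastava}. For linear networks with signed weights, the least variance with which dropout lets one compute a given matrix is called the induced regularizer. With one hidden layer it is a multiple of the squared nuclear norm \cite{Cavazza,MAV}. The closest result to ours is that of Mianjy and Arora \cite{MA}, who treat any depth and show that the \emph{convex envelope} of the induced regularizer is a multiple of the squared nuclear norm. The resulting lower bound grows with depth at the same rate for all matrices. We find the true rate, which is strictly larger whenever the rank is at least two. They also give conditions under which heavy dropout makes the optimum have rank one, a signed counterpart of our Theorem~\ref{thm:collapse}. Helmbold and Long \cite{HL} exhibit particular networks whose dropout penalty is exponential in the depth. Under weight decay, large depth is known to bring out notions of rank \cite{Jacot}. The sum of inverse widths, which is our measure of depth, also governs fluctuations in random networks \cite{HN}.

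\paragraph{Nonnegative rank and Markov chains}
We refer to \cite{CR} for the basic theory of the nonnegative rank. It is NP-hard to compute \cite{Vavasis}, and it is unbounded on matrices of rank three \cite{FRT}. We know of no earlier connection between it and failures. The picture of a long inhomogeneous Markov chain separating into lanes comes from the decomposition--separation theorem \cite{Blackwell,Sonin}. That theorem concerns an infinite chain with a bounded number of states. We need a finite estimate that is uniform in the number of states, and we prove one directly. Our last step, which adds up the volumes of level sets, is modelled on the region-growing arguments used for flows and cuts \cite{LR}.

\section{Background knowledge}
\paragraph{Networks}
A matrix is \emph{stochastic} if it is nonnegative and each column sums to one. A network has $n_0=d$ inputs, $L\ge1$ hidden layers of widths $n_1,\dots,n_L$, and $n_{L+1}=C$ outputs. Its weights are matrices $W_\ell\in\R^{n_\ell\times n_{\ell-1}}$, and it computes $B_W=W_{L+1}\cdots W_1$. Its \emph{effective depth} is
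\[
\tau=\sum_{\ell=1}^L 1/n_\ell .
\]

\paragraph{Nonnegative rank}
The number $\rank_+(B)$ is the least $r$ such that $B$ is a sum of $r$ nonnegative matrices of rank one. If $B$ is stochastic and $\rank_+(B)\le r$, rescaling gives $B=UV$ with stochastic $U\in\R^{C\times r}$ and $V\in\R^{r\times d}$. The matrices of nonnegative rank at most $r$ form a closed set. We write $\|B\|_\infty$ for the largest absolute value of an entry.

\paragraph{Congestion games}
Let $\Omega=[n_1]\times\dots\times[n_L]$. Population $i\in[d]$ has mass one and its strategies are the paths $(i,\omega,k)$, with $\omega\in\Omega$ and $k\in[C]$. A \emph{flow} $z$ distributes each population over its paths, and determines the stochastic matrix $(B_z)_{ki}=\sum_\omega z_{i,\omega,k}$. A flow is a \emph{Wardrop equilibrium} if every path in use has the least cost among the paths of its population. Stochastic weights define a flow by taking products along paths, but most flows do not arise in this way.

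\section{Main contributions}
\subsection{Problem setup}
We work in the setting of \cite{VRL}, with the exponent two that they choose for failures.
\begin{itemize}
\item[\textbf{A1.}] Each $W_\ell$ is stochastic.
\item[\textbf{A2.}] The samples $x^1,\dots,x^M$ lie in $\R^d_+$, and no feature vanishes on all of them.
\item[\textbf{A3.}] $\loss(B)=\sum_{j,k}A_k^j\,(Bx^j)_k^2$, with all $A_k^j>0$.
\item[\textbf{A4.}] Hidden neurons are active independently, each with probability $p\in(0,1)$.
\end{itemize}
By ``the data'' we mean the samples and the coefficients $A_k^j$, including their dimensions. Under A4 every path is active with the same probability $\rho=p^L$, independently of inputs and weights. These are the two assumptions on failures in \cite{VRL}. They do not specify the joint law of the paths, and A4 supplies one.

We divide the output by $\rho$ to make it unbiased. Thus $\xi_{\ell,h}=1/p$ if neuron $h$ of layer $\ell$ is active, and $\xi_{\ell,h}=0$ otherwise. These variables have mean one and variance $\kappa=(1-p)/p$. With $D_\ell=\diag(\xi_{\ell,h})_h$, put
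\[
\hB_W=W_{L+1}D_LW_L\cdots D_1W_1,\qquad F(W)=\E\loss(\hB_W),\qquad
\mathcal R(B)=\min_{W:\,B_W=B}F(W).
\]
The objective studied in \cite{VRL} is a constant multiple of $\loss(\E\hB_W)=\loss(B_W)$.

Let $\varphi(a)=\log(1+\kappa/a)$ for integers $a\ge1$, and interpolate linearly between them. This function is convex and strictly decreasing. For $1\le r\le\min_\ell n_\ell$ define
\[
\Lambda_r=\exp\sum_{\ell=1}^L\varphi(n_\ell/r).
\]
If $r$ divides every width, then $\Lambda_r=\prod_\ell(1+\kappa r/n_\ell)$. In general $\log\Lambda_r=(r+o(1))\kappa\tau$ as the smallest width tends to infinity.

\subsection{Analysis of the game with failures}
Write $\xi_\omega=\prod_\ell\xi_{\ell,\omega_\ell}$ and $(\hB_z)_{ki}=\sum_\omega z_{i,\omega,k}\xi_\omega$. In the game of \cite[Lemma 2]{VRL}, a player whose path survives pays for the congestion caused by the survivors. A player whose path fails pays a constant. All paths fail equally often, so this constant does not affect the equilibria, and we take it to be zero. After division by $\rho^2$, the expected cost of a path and the social cost are
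\[
c_{i,\omega,k}(z)=\E\Big[\xi_\omega\sum_jx_i^jA_k^j(\hB_zx^j)_k\Big],\qquad
\SC(z)=\sum_{i,\omega,k} z_{i,\omega,k}\,c_{i,\omega,k}(z)=\E\loss(\hB_z).
\]
For the flow defined by weights $W$, the social cost is $F(W)$.

For $f:\Omega\to\R$ consider the quadratic form
\[
\mathcal Q(f)=\Lambda_1^{-1}\,\E\Big(\sum_\omega f(\omega)\xi_\omega\Big)^2-\Big(\sum_\omega f(\omega)\Big)^2 .
\]
For $T\subseteq[L]$, let $f_T$ be the marginal of $f$ on the layers in $T$, and let $n_T=\prod_{\ell\in T}n_\ell$. If $f$ is a probability distribution, then $\chi^2_T(f)=n_T\sum f_T^2-1$ is the chi-square divergence of $f_T$ from the uniform distribution.

\begin{lemma}\label{lem:chi}
The form $\mathcal Q$ is positive semidefinite and vanishes on constants. Let $T$ contain each layer $\ell$ independently with probability $\epsilon_\ell=\kappa/(n_\ell+\kappa)$. Then $\mathcal Q(f)=\E_T\,\chi^2_T(f)$ for every probability distribution $f$.
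\end{lemma}
\begin{proof}
We have
\[
\E\,\xi_\omega\xi_{\omega'}=\prod_\ell\big(1+\kappa\one_{\omega_\ell=\omega'_\ell}\big)
=\Lambda_1\prod_\ell\big(1-\epsilon_\ell+\epsilon_\ell n_\ell\one_{\omega_\ell=\omega'_\ell}\big).
\]
Expanding the product gives $\mathcal Q(f)=\E_T[n_T\sum f_T^2-(\sum f)^2]$. The bracket is nonnegative by Cauchy--Schwarz, and it is zero for constant $f$.
\end{proof}

\begin{lemma}\label{lem:game}
The matrices $B_z$ of the Wardrop equilibria are exactly the minimizers of $\loss$ over stochastic matrices. Every equilibrium has social cost $\mathrm{WE}=\Lambda_1\min_B\loss(B)$.
\end{lemma}
\begin{proof}
The function $\SC$ is convex and $c=\frac12\nabla\SC$, so the equilibrium conditions are the conditions for minimizing $\SC$. Apply Lemma~\ref{lem:chi} to $f_{jk}(\omega)=\sum_ix_i^jz_{i,\omega,k}$. This gives
\begin{equation}\label{eq:split}
\SC(z)/\Lambda_1=\loss(B_z)+\sum_{j,k}A_k^j\,\mathcal Q(f_{jk})\ \ge\ \loss(B_z).
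\end{equation}
For every stochastic $B$, equality holds at the flow $z_{i,\omega,k}=B_{ki}/|\Omega|$.
\end{proof}

For the players, then, failures only rescale the linear problem. The optimal flow above relies on their remembering their origin after the populations have been completely mixed.

\subsection{Analysis of DNNs with failures}
We now state the main result.

\begin{theorem}\label{thm:main}
Assume A1--A4 and let $1\le r\le\min_{1\le\ell\le L} n_\ell$.
\begin{enumerate}
\item[(i)] Every stochastic $B$ with $\rank_+(B)\le r$ satisfies
\[
\mathcal R(B)\le\min\{(1+\kappa)\Lambda_r,\ e^{2\kappa r\tau}\}\,\loss(B).
\]
\item[(ii)] For every $\delta\in(0,1]$ there is a constant $K$, depending only on $\delta$, $p$ and the data, with the following property. If $\|B_W-B'\|_\infty\ge\delta$ for all nonnegative $B'$ with $\rank_+(B')<r$, then
\[
F(W)\ge(2+\tau)^{-K}\Lambda_r .
\]
\end{enumerate}
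Consequently, for a fixed stochastic $B$ of nonnegative rank $r$,
\[
\log\mathcal R(B)=\sum_{\ell=1}^L\varphi(n_\ell/r)+O\big(\log(2+\tau)\big),
\]
uniformly over all depths and all widths $n_\ell\ge r$.
\end{theorem}
\begin{proof}[Proof idea]
For (i) we use $r$ lanes of nearly equal size. The difficulty in (ii) is that arbitrary weights have no lanes. Groups of neurons may leak into each other, split and merge, and an inequality for each layer separately does not tell us how the layers fit together.

We give each neuron two labels. The first is the distribution of the outputs that its traffic reaches. The second is a height, defined backwards from the last layer, which measures how much noise the rest of the network avoids. If $F(W)$ is small, the inputs are high, and every path must descend to height zero. A typical path can descend through a range of heights, with its first label nearly constant, only if many neurons carry similar labels. By optional stopping, at least $r$ well-separated first labels occur at each height, since otherwise $B_W$ would be close to a matrix of smaller nonnegative rank. Counting neurons then bounds the height of the inputs. The complete proof is in the Appendix.
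\end{proof}

\begin{corollary}\label{cor:rate}
If all hidden layers have width $n\ge\rank_+(B)$, then
\[
\lim_{L\to\infty}\tfrac1L\log\mathcal R(B)=\varphi\big(n/\rank_+(B)\big).
\]
This limit determines $\rank_+(B)$. Given $B$, $n$ and $r$, it is NP-hard to decide whether the limit is at most $\varphi(n/r)$.
\end{corollary}
\begin{proof}
The limit follows from Theorem~\ref{thm:main}, and $\varphi$ is strictly decreasing. Deleting zero columns and normalizing the others preserves the nonnegative rank, so the hardness result of \cite{Vavasis} applies.
\end{proof}

\begin{corollary}\label{cor:price}
Suppose that the samples span $\R^d$. Let $B^*$ be the unique equilibrium matrix and let $r=\rank_+(B^*)$. As $\tau$ and the smallest width tend to infinity,
\[
\mathcal R(B^*)/\mathrm{WE}=\exp\big((r-1+o(1))\kappa\tau\big).
\]
Every stochastic matrix with positive entries is $B^*$ for some such data.
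\end{corollary}
\begin{proof}
The loss is strictly convex, so $B^*$ is unique. Combine Lemma~\ref{lem:game} with Theorem~\ref{thm:main}. For the last claim take $x^j=e_j$ and $A_k^j=1/B^*_{kj}$, and apply Cauchy--Schwarz in each column.
\end{proof}

Thus, unless $B^*$ has rank one, every global minimizer of the loss of the expected output costs exponentially more than the equilibrium of the game with failures.

\subsection{Learning with the expected loss}
Theorem~\ref{thm:main} describes what can be learned within a budget for the expected loss. The best attainable fit is that of a nonnegative matrix factorization, and each further factor $e^{\kappa\tau}$ in the budget buys one more component.

\begin{corollary}\label{cor:nmf}
Fix a non-integer $b>1$. As $\tau$ and the smallest width tend to infinity,
\[
\min\{\loss(B_W):F(W)\le e^{b\kappa\tau}\}\ \longrightarrow\ \min\{\loss(B):B\text{ stochastic},\ \rank_+(B)\le\lfloor b\rfloor\}.
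\]
\end{corollary}
\begin{proof}
By (i), a minimizer of the right side is eventually feasible. Suppose that feasible matrices had a limit point of nonnegative rank at least $r=\lfloor b\rfloor+1$. Then (ii) would apply along a subsequence with a fixed $\delta$. It would give $F(W)\ge e^{(r-o(1))\kappa\tau}$, which exceeds the budget.
\end{proof}

If the expected loss itself is minimized, only one component survives, and this happens at a finite effective depth. Call $B$ a \emph{constant predictor} if all its columns are equal, so that the normalized output does not depend on the input.

\begin{theorem}\label{thm:collapse}
Assume A1--A4. There is a constant $\tau_0$, depending only on the data, such that whenever $(1-p)\tau>\tau_0$, every global minimizer of $F$ computes a constant predictor. In that case
\[
\frac{\min_WF(W)}{\mathrm{WE}}=\frac{\min\{\loss(B):B\text{ is a stochastic constant predictor}\}}{\min\{\loss(B):B\text{ is stochastic}\}}.
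\]
\end{theorem}
\begin{proof}[Proof idea]
If the output depends on the input, the traffic on any three hidden layers is not uniform. Its chi-square divergence is at least \emph{linear} in the distance from $B_W$ to the constant predictors. By Lemma~\ref{lem:chi}, failures charge for order $(1-p)\tau$ disjoint triples. This outweighs any gain in the loss, which is Lipschitz. The details are in the Appendix.
\end{proof}

For fixed $p$, the effective depth is the right scale for this collapse. Indeed, for widths at least $C$, Theorem~\ref{thm:main}(i) shows that the same ratio tends to one as $\tau\to0$.

\subsection{Extension to DNNs with signed weights}
To isolate the role of A1, we now drop it. We use the Frobenius norm, which is the loss for $x^j=e_j$ and $A_k^j=1$. Whenever the samples span $\R^d$, the loss is within constant factors of $\|\cdot\|_F^2$.

\begin{theorem}\label{thm:signed}
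Assume A4. Let $B$ be a real matrix with nonzero singular values $\sigma_1\ge\dots\ge\sigma_q$, where $1\le q\le\min_\ell n_\ell$. Over all real weights with $B_W=B$,
\[
\min_W\E\|\hB_W\|_F^2=\min\Big\{\sum_{i=1}^q\sigma_i^2\prod_{\ell=1}^L\Big(1+\frac\kappa{t_{\ell,i}}\Big):\ t_{\ell,i}>0,\ \sum_it_{\ell,i}=n_\ell\Big\}.
\]
The ratio of this value to $\prod_\ell(1+\kappa q/n_\ell)$ lies between $q(\sigma_1\cdots\sigma_q)^{2/q}$ and $\|B\|_F^2$.
\end{theorem}

Signed weights therefore use one lane for each singular value, and their lanes may have fractional widths. Subtracting $\|B\|_F^2$ gives the induced regularizer of dropout itself, whose convex envelope $(\Lambda_1-1)\|B\|_*^2$ was found in \cite{MA}.

Comparing Theorems~\ref{thm:main} and~\ref{thm:signed} gives the cost of A1. For spanning samples, as $\tau$ and the smallest width tend to infinity, it multiplies the least expected loss at a stochastic $B$ by
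\[
\exp\big((\rank_+(B)-\rank(B)+o(1))\,\kappa\tau\big).
\]

\section{Open problems}
\paragraph{The polynomial factor}
Our lower bound loses a power of $2+\tau$ through union bounds over times and heights. Theorem~\ref{thm:signed} has no such loss.
\begin{op}
Is $\mathcal R(B)\ge c\,\Lambda_{\rank_+(B)}$ for a constant $c>0$ that does not depend on the architecture?
\end{op}

\paragraph{Other losses}
The linear theory of \cite{VRL} allows any exponent $\beta\ge2$ in A3. The natural replacement for $\varphi(a)$ is $\varphi_\beta(a)=\log\E\big((\xi_1+\dots+\xi_a)/a\big)^\beta$. Our proof uses the convexity of $\varphi_2$.
\begin{op}
For every $\beta>2$, is the growth rate at width $n$ the minimum of $\frac1r\sum_{g=1}^r\varphi_\beta(a_g)$ over positive integers $a_1,\dots,a_r$ with sum $n$, where $r=\rank_+(B)$?
\end{op}

\newpage
\appendix
\section*{Appendix}
The first two proofs use the following notation. Put
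\[
m_0=\sum_j\|x^j\|_1,\qquad \pi=\frac1{m_0}\sum_jx^j,\qquad \pi_*=\min_i\pi_i>0,\qquad c_0=\frac{m_0^2\min_{j,k}A_k^j}{CM}.
\]
Given stochastic weights, let $X_0,\dots,X_{L+1}$ be the Markov chain with $X_0\sim\pi$ and $\Pp(X_t=g\mid X_{t-1}=h)=(W_t)_{gh}$. This chain does not involve the failures. We write $\E_{s,h}$ for expectation when it is started at neuron $h$ of layer $s$.

\section*{Proof of Theorem \ref{thm:main}}
\subsection*{The upper bound}
Write $B=UV$ with stochastic factors of inner dimension $r$. Split layer $\ell$ into $r$ groups of sizes $a_{\ell,g}\in\{\lfloor n_\ell/r\rfloor,\lceil n_\ell/r\rceil\}$. Input $i$ sends mass $V_{gi}$ uniformly to group $g$ of the first layer. Each neuron of group $g$ sends its mass uniformly to group $g$ of the next layer. In the last hidden layer, it sends its mass to the outputs according to column $g$ of $U$. Then
\[
\hB_W=U\diag(\zeta_1,\dots,\zeta_r)V,
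\]
where $\zeta_g$ is the product, over the layers, of the mean of $\xi$ on group $g$. Thus $\E\zeta_g=1$ and $\E\zeta_g^2=e^{\Phi_g}$, with $\Phi_g=\sum_\ell\varphi(a_{\ell,g})$. The loss is a quadratic form in $\zeta$ with nonnegative coefficients, so $F(W)\le e^{\max_g\Phi_g}\loss(B)$.

Since $a_{\ell,g}\ge n_\ell/(2r)$, we have $\Phi_g\le2\kappa r\tau$. Also, the mean of the $\Phi_g$ is $\log\Lambda_r$. In each layer, give the smaller groups to the lanes whose partial sums are currently smallest. By induction, any two partial sums differ by at most $\varphi(1)$. Hence $\max_g\Phi_g\le\log\Lambda_r+\log(1+\kappa)$, which proves (i).

\subsection*{The lower bound}
Fix $W$ as in (ii), and note that $r\le\rank_+(B_W)\le C$. Implied constants depend only on $\delta$, $p$ and the data. For $0\le s\le L$ and $v\in\R_+^{n_s}$ let
\[
Z_s(v)=\one^\top D_LW_L\cdots D_{s+1}W_{s+1}v,\qquad Z=Z_0(\pi).
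\]
Since $m_0Z=\sum_{j,k}(\hB_Wx^j)_k$, Cauchy--Schwarz gives $F(W)\ge c_0\,\E Z^2$. It is therefore enough to show that
\begin{equation}\label{eq:goal}
\log\E Z^2\ge\log\Lambda_r-O(\log(2+\tau)).
\end{equation}

\paragraph{Supporting lines}
For $1\le t\le L$ put
\[
a_t=\lfloor n_t/r\rfloor,\qquad \mu_t=\varphi(a_t)-\varphi(a_t+1),\qquad \nu_t=\varphi(n_t/r)+\mu_tn_t/r .
\]
By convexity,
\begin{equation}\label{eq:line}
\varphi(a)\ge\nu_t-\mu_ta\qquad\text{for all }a\ge1 .
\end{equation}
From $0<\mu_t\le\kappa/(a_t(a_t+1))$ we get $0<\nu_t\le2\kappa/a_t\le\min(2\kappa,4\kappa C/n_t)$. Let $N_s=\sum_{t>s}\nu_t$. Then $N_0\le4\kappa C\tau$ and
\begin{equation}\label{eq:N0}
N_0=\log\Lambda_r+\frac1r\sum_{t=1}^L\mu_tn_t .
\end{equation}
Define a set $G$ of \emph{grid times} as follows. Start at $0$, and repeatedly move to the first time at which $N$ has dropped by at least one more, or to $L$ if there is no such time. Then $0,L\in G$ and $|G|\le N_0+2$. Between consecutive grid times, $N$ drops by at most $1+2\kappa$.

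\paragraph{The two labels}
For $0\le t\le L$, let $u_t(h)$ be column $h$ of $W_{L+1}\cdots W_{t+1}$. The process $U_t=u_t(X_t)$ is a martingale in the probability simplex of $\R^C$. Write $|\cdot|$ for the Euclidean norm. Put $\varepsilon=\delta/10$, fix a finite $\varepsilon$-net $\mathcal N$ in the simplex, and let
\[
\theta=\frac{\delta\pi_*}{4|\mathcal N|},\qquad \eta=\frac{\theta\varepsilon^2}3,\qquad S=|\mathcal N|(N_0+2)^4 .
\]
A \emph{segment} is a tuple $\sigma=(s,s',c,z_-,z_+)$ with $s<s'$ in $G$, $c\in\mathcal N$, and integers $0\le z_-<z_+\le N_0$. We say that it starts at $s$. There are at most $S$ segments.

We define positive functions $y_t$ on the layers by backward induction, beginning with $y_L=1$. Once $y_t$ is known, define the \emph{height} and the \emph{tubes} in layer $t$ by
\[
H_t(h)=N_t-2\log y_t(h),\qquad
J_t(c,z_-,z_+)=\{h:\ |u_t(h)-c|\le2\varepsilon,\ z_-<H_t(h)\le z_+\}.
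\]
For a segment $\sigma$, with $J_t=J_t(c,z_-,z_+)$, put
\[
E_\sigma=\{X_t\in J_t\text{ for all }s<t\le s'\},\qquad R_\sigma=\sum_{t=s+1}^{s'}(\nu_t-\mu_t|J_t|).
\]
Both objects involve only layers after $s$. We may therefore set
\begin{equation}\label{eq:y}
y_s(h)=\E_{s,h}\,y_{s+1}(X_{s+1})+\frac1S\sum_{\sigma\text{ starting at }s}e^{R_\sigma/2}\,\E_{s,h}\big[\one_{E_\sigma}\,y_{s'}(X_{s'})\big].
\end{equation}

\begin{lemma}\label{lem:cert}
For all $s$ we have $1\le y_s\le e^{1+N_s/2}$. For all $v\in\R^{n_s}_+$ we have $\langle y_s,v\rangle\le e\,\|Z_s(v)\|_{L^2}$.
\end{lemma}
\begin{proof}
Let $S_t$ be the number of segments starting at $t$, and let $b_s=\prod_{t\ge s}(1+S_t/S)\le e$. Since $R_\sigma\le N_s-N_{s'}$, backward induction in \eqref{eq:y} gives $1\le y_s\le b_se^{N_s/2}$.

We prove $\langle y_s,v\rangle\le b_s\|Z_s(v)\|_{L^2}$ by backward induction too. For $s=L$ it is an equality. For $s'>s$, let $v_{s'}=D_{s'}W_{s'}\cdots D_{s+1}W_{s+1}v$. This nonnegative vector is independent of the failures after layer $s'$, and $Z_s(v)=Z_{s'}(v_{s'})$. Applying the induction hypothesis conditionally on $v_{s'}$ gives
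\begin{equation}\label{eq:ind}
\|\langle y_{s'},v_{s'}\rangle\|_{L^2}\le b_{s+1}\|Z_s(v)\|_{L^2}.
\end{equation}
The first term of \eqref{eq:y}, paired with $v$, equals $\E\langle y_{s+1},v_{s+1}\rangle$. It is thus at most the right side of \eqref{eq:ind}.

Now fix a segment $\sigma$ starting at $s$. If one of its sets $J_t$ is empty, its term vanishes. Otherwise, expand $\langle y_{s'},v_{s'}\rangle$ as a sum over paths, and keep only the paths that stay in these sets. This can only decrease the sum. As a function of the failures in one layer $t\in(s,s']$, what remains is a linear form $\sum_{h\in J_t}\gamma_h\xi_{t,h}$, whose coefficients depend on the other layers. Its conditional second moment is
\[
\Big(\sum_h\gamma_h\Big)^2+\kappa\sum_h\gamma_h^2\ \ge\ e^{\varphi(|J_t|)}\Big(\sum_h\gamma_h\Big)^2 .
\]
We may therefore replace the variables of that layer by $1$ and gain the factor $e^{\varphi(|J_t|)}$. Doing so for each layer in turn and using \eqref{eq:line}, we obtain
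\[
\|\langle y_{s'},v_{s'}\rangle\|_{L^2}\ge e^{R_\sigma/2}\sum_hv_h\,\E_{s,h}\big[\one_{E_\sigma}y_{s'}(X_{s'})\big].
\]
Summing the terms of \eqref{eq:y} and using \eqref{eq:ind} gives $\langle y_s,v\rangle\le(1+S_s/S)\,b_{s+1}\|Z_s(v)\|_{L^2}$, as required.
\end{proof}

Let $H_*=\min_iH_0(i)$, so that $H_*\le N_0$. Taking $v=\pi$ in Lemma~\ref{lem:cert} gives
\begin{equation}\label{eq:height}
H_*\ge N_0-\log\E Z^2-2\log(e/\pi_*).
\end{equation}
By \eqref{eq:N0} and \eqref{eq:height}, the bound \eqref{eq:goal} will follow from
\begin{equation}\label{eq:goal2}
H_*\le\frac1r\sum_{t=1}^L\mu_tn_t+O(\log(2+\tau)).
\end{equation}
We may assume that $H_*>0$. From here on, all probabilities refer to the chain $X$. We abbreviate $Y_t=y_t(X_t)$ and $H_t=H_t(X_t)$.

\paragraph{How fast a path can descend}
Put $Q=6S/\theta$.

\begin{lemma}\label{lem:good}
With probability at least $1-\theta/3$, both of the following hold.
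\begin{enumerate}
\item[(a)] For all $0\le t\le t'\le L$, we have $H_t-H_{t'}\le N_t-N_{t'}+2\log(eQ)$.
\item[(b)] For every segment $\sigma$ such that $E_\sigma$ occurs, $H_s-H_{s'}\le\sum_{t=s+1}^{s'}\mu_t|J_t|+2\log(QS)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:y}, $Y$ is a positive supermartingale. Fix an integer $j$ with $1\le j\le N_0/2+2$. By the maximal inequality, the probability that $Y$ exceeds $Qe^j$ after first being at most $e^j$ is at most $1/Q$. There are at most $S$ values of $j$, and by Lemma~\ref{lem:cert} every $Y_t$ lies in one of the intervals $[e^{j-1},e^j]$. Outside an event of probability $S/Q$, we therefore have $Y_{t'}\le eQY_t$ for all $t\le t'$. This is (a).

For each segment, \eqref{eq:y} gives $\E[\one_{E_\sigma}e^{R_\sigma/2}Y_{s'}/Y_s]\le S$. Apply Markov's inequality and a union bound. Outside an event of probability $S/Q$, every segment for which $E_\sigma$ occurs satisfies $2\log(Y_{s'}/Y_s)\le2\log(QS)-R_\sigma$. This is (b). Finally, $2S/Q=\theta/3$.
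\end{proof}

\paragraph{Where the nonnegative rank enters}
For an integer $z\in[0,H_*)$, let $T_z$ be the first time at which $H_t\le z$. Since $H_0>z$ and $H_L=0$, this is a stopping time with $1\le T_z\le L$. Fix a rule for rounding points of the simplex to a nearest point of $\mathcal N$. Call $c\in\mathcal N$ \emph{frequent at level $z$} if $U_{T_z}$ rounds to $c$ with probability at least $\theta$.

\begin{lemma}\label{lem:rank}
At each level $z$ there are $r$ frequent points whose pairwise distances exceed $4\varepsilon$.
\end{lemma}
\begin{proof}
Take a maximal set $\mathcal M$ of frequent points with pairwise distances above $4\varepsilon$. If $U_{T_z}$ rounds to a frequent point, let $\widetilde U$ be a point of $\mathcal M$ within $5\varepsilon$ of $U_{T_z}$. Otherwise let $\widetilde U=0$. The matrix $B'$ with columns $\E[\widetilde U\mid X_0=i]$ has nonnegative rank at most $|\mathcal M|$. By optional stopping, column $i$ of $B_W$ is $\E[U_{T_z}\mid X_0=i]$. Hence
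\[
\|B_W-B'\|_\infty\le5\varepsilon+\theta|\mathcal N|/\pi_*=3\delta/4 .
\]
The hypothesis of (ii) now forces $|\mathcal M|\ge r$.
\end{proof}

\paragraph{Counting neurons}
Let $\psi(z)=\E|U_{T_z}|^2\in[0,1]$. This is nonincreasing in $z$, because $T_z$ is nonincreasing in $z$ and $U$ is a martingale. Put
\[
\Gamma=2(1+2\kappa)+4\log(eQ)+2\log(QS)=O(\log(2+\tau)).
\]

\begin{lemma}\label{lem:volume}
Let $0\le z_-<z_+<H_*$ be integers with $\psi(z_-)-\psi(z_+)\le\eta$, and let $c$ be frequent at level $z_+$. Then
\[
\sum_{t=1}^L\mu_t\,|J_t(c,z_-,z_+)|\ge z_+-z_--\Gamma .
\]
\end{lemma}
\begin{proof}
By Doob's inequality,
\[
\Pp\Big(\max_{T_{z_+}\le t\le T_{z_-}}|U_t-U_{T_{z_+}}|>\varepsilon\Big)\le\frac{\psi(z_-)-\psi(z_+)}{\varepsilon^2}\le\frac\theta3 .
\]
Since $c$ is frequent, some path satisfies (a) and (b) and also has $|U_t-c|\le2\varepsilon$ for all $T_{z_+}\le t\le T_{z_-}$. Fix such a path.

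Let $t_2=T_{z_-}$, and let $t_1$ be the last time before $t_2$ at which the height exceeds $z_+$. Then $t_1\ge T_{z_+}-1$. Consequently $X_t\in J_t(c,z_-,z_+)$ for $t_1<t<t_2$. Moreover, $z_+-z_-<H_{t_1}-H_{t_2}$.

Let $s$ be the first grid time with $s\ge t_1$, and let $s'$ be the last grid time with $s'<t_2$. Both $N_{t_1}-N_s$ and $N_{s'}-N_{t_2}$ are at most $1+2\kappa$. If $s\ge s'$, then $N_{t_1}-N_{t_2}\le2(1+2\kappa)$, and (a) gives $z_+-z_-\le\Gamma$. If $s<s'$, then $E_\sigma$ occurs for $\sigma=(s,s',c,z_-,z_+)$. Apply (a) on $[t_1,s]$ and on $[s',t_2]$, apply (b) on $[s,s']$, and add the three inequalities.
\end{proof}

Group the integers in $[0,H_*)$ by the value of $\lfloor\psi(z)/\eta\rfloor$. Since $\psi$ is monotone, this gives at most $m=1+1/\eta$ runs $\{z_-,\dots,z_+\}$ of consecutive integers. The sum of $z_+-z_-$ over the runs is at least $H_*-m$.

For each run with $z_-<z_+$, take the $r$ points given by Lemma~\ref{lem:rank} at level $z_+$. In any layer, all the resulting tubes are disjoint. Indeed, tubes from different runs have disjoint ranges of heights, and tubes from the same run have disjoint ranges of $u$. Lemma~\ref{lem:volume} therefore gives
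\[
\sum_{t=1}^L\mu_tn_t\ge r\,(H_*-m-m\Gamma).
\]
As $m=O(1)$, this is \eqref{eq:goal2}, and (ii) is proved. The last assertion of the theorem follows from (i) and (ii), because the matrices of nonnegative rank less than $r$ form a closed set. \qed

\section*{Proof of Theorem \ref{thm:collapse}}
Fix $W$, and let $P$ be the law of $(X_1,\dots,X_L)$. Put $B=B_W$, let $\bar B=(B\pi)\one^\top$, and let $\Delta=\|B-\bar B\|_\infty$. The matrix $\bar B$ is a stochastic constant predictor.

\begin{lemma}\label{lem:triple}
If $1\le a<b<c\le L$, then $\chi^2_{\{a,b,c\}}(P)\ge\pi_*\Delta$.
\end{lemma}
\begin{proof}
Let $g$ be a function on layer $c$ with values in $[0,1]$. Let $\bar g$ be its uniform average, and let $\gamma(h)=\E[g(X_c)\mid X_b=h]$. Let $f(h,h')$ and $f_0(h)$ be the densities of $(X_b,X_c)$ and of $X_b$ with respect to the uniform distributions. Write $e(h)^2$ for the uniform average over $h'$ of $(f(h,h')-1)^2$, with $e(h)\ge0$. Whenever $f_0(h)>0$, Cauchy--Schwarz gives
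\[
|f_0(h)-1|\le e(h),\qquad
f_0(h)\,|\gamma(h)-\bar g|=\Big|\frac1{n_c}\sum_{h'}(f(h,h')-1)(g(h')-\bar g)\Big|\le\frac{e(h)}2 .
\]
Since $|\gamma(h)-\bar g|\le1$, these two bounds imply $|\gamma(h)-\bar g|\le\frac32e(h)$. Hence $f_0(h)(\gamma(h)-\bar g)^2\le e(h)^2$. Averaging uniformly over $h$ gives
\[
\operatorname{Var}\big(\E[g(X_c)\mid X_b]\big)\le\chi^2_{\{b,c\}}(P)\le\chi^2_{\{a,b,c\}}(P).
\]
The same argument applies with layer $a$ in place of layer $c$.

By the Markov property, $\Pp(X_{L+1}=k\mid X_b)$ and $\Pp(X_0=i\mid X_b)$ are conditional expectations of these two kinds. Also, $X_0$ and $X_{L+1}$ are independent given $X_b$. Cauchy--Schwarz now gives
\[
\pi_i\,|B_{ki}-(B\pi)_k|=\big|\operatorname{Cov}(\one_{X_0=i},\one_{X_{L+1}=k})\big|\le\chi^2_{\{a,b,c\}}(P)
\]
for all $i$ and $k$.
\end{proof}

If $T_1,\dots,T_m$ are disjoint subsets of $T$, then $\chi_T^2\ge\sum_a\chi^2_{T_a}$. To see this, note that the centered densities of the marginals are orthogonal projections of the centered density of $P_T$. Under the uniform distribution, they lie in mutually orthogonal subspaces. Lemma~\ref{lem:triple} thus gives $\chi^2_T(P)\ge\lfloor|T|/3\rfloor\,\pi_*\Delta$.

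In Lemma~\ref{lem:chi} we have $\epsilon_\ell\ge(1-p)/n_\ell$, so $\E|T|\ge(1-p)\tau$ and
\[
\mathcal Q(P)\ge\tfrac13\big((1-p)\tau-2\big)\,\pi_*\Delta .
\]
For the flow defined by $W$, the functions in \eqref{eq:split} satisfy $\sum_{j,k}f_{jk}=m_0P$. As $\mathcal Q$ is positive semidefinite, $\sum_{j,k}A_k^j\mathcal Q(f_{jk})\ge c_0\mathcal Q(P)$. On stochastic matrices, the loss is Lipschitz for $\|\cdot\|_\infty$ with constant $K_0=2\sum_{j,k}A_k^j\|x^j\|_1^2$. Therefore
\[
F(W)/\Lambda_1\ge\loss(\bar B)+\Big(\tfrac13c_0\pi_*\big((1-p)\tau-2\big)-K_0\Big)\Delta .
\]
Take $\tau_0=2+3K_0/(c_0\pi_*)$, so that the coefficient of $\Delta$ is positive. Every stochastic constant predictor $\bar B$ is computed with expected loss exactly $\Lambda_1\loss(\bar B)$: choose $W_1,\dots,W_L$ uniform, and give $W_{L+1}$ equal columns. Hence every minimizer has $\Delta=0$, and the minimum of $F$ is $\Lambda_1$ times the least loss of a constant predictor. Lemma~\ref{lem:game} gives the stated ratio. \qed

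\section*{Proof of Theorem \ref{thm:signed}}
We use two classical facts \cite[Chapters II and III]{Bhatia}. By the Schur--Horn theorem, any vector majorized by $\lambda$ is the diagonal of a real symmetric matrix with spectrum $\lambda$. By the Gelfand--Naimark theorem, if $E$ and $E'$ are invertible square matrices, then $\log s(EE')-\log s(E')$ is majorized by $\log s(E)$. Here $s(\cdot)$ lists the singular values in decreasing order. Let $B=P_1\Sigma P_2^\top$ be a reduced singular value decomposition.

\paragraph{Upper bound}
Fix feasible numbers $t_{\ell,i}$ and let $T_\ell=\diag(t_{\ell,i})_i$. The vector $(t_{\ell,1},\dots,t_{\ell,q},0,\dots,0)\in\R^{n_\ell}$ majorizes $\one$. So there is an $n_\ell\times q$ matrix $V_\ell$ with unit rows and $V_\ell^\top V_\ell=T_\ell$. The random matrix $M_\ell=T_\ell^{-1}V_\ell^\top D_\ell V_\ell$ satisfies
\[
\E M_\ell=I,\qquad \E M_\ell M_\ell^\top=I+\kappa T_\ell^{-1}.
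\]
Put $G_\ell=\prod_{m\le\ell}(I+\kappa T_m^{-1})^{1/2}$, with $G_0=I$. Define $\Pi_0=I$ and $\Pi_\ell=G_{\ell-1}M_\ell G_{\ell-1}^{-1}\Pi_{\ell-1}$. By induction, $\E\Pi_\ell=I$ and $\E\Pi_\ell\Pi_\ell^\top=G_\ell^2$. The matrix $P_1\Sigma\Pi_LP_2^\top$ has the form $\hB_W$ with $B_W=B$. Its expected squared norm is $\tr(\Sigma^2G_L^2)$, which is the value in the theorem.

\paragraph{Lower bound}
Fix real weights with $B_W=B$. Let $\hB_\ell$ be the matrix computed when only the first $\ell$ hidden layers can fail, and let $S_\ell=P_1^\top\E[\hB_\ell\hB_\ell^\top]P_1$. Then $S_0=\Sigma^2$ and $\tr S_L\le\E\|\hB_W\|_F^2$.

Fix $\ell$ and put $Y=W_\ell D_{\ell-1}\cdots D_1W_1$. Write $\E YY^\top=\Theta R\Theta$, where $\Theta$ is diagonal and $R$ is positive semidefinite with unit diagonal. With $U=P_1^\top W_{L+1}\cdots W_{\ell+1}\Theta$, we have
\[
S_{\ell-1}=URU^\top,\qquad S_\ell=S_{\ell-1}+\kappa UU^\top .
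\]
In particular every $S_\ell$ is positive definite, and $U$ has full row rank. The eigenvalues $\gamma_1,\dots,\gamma_q$ of $(UU^\top)^{-1}S_{\ell-1}$ are positive. Since $U^\top(UU^\top)^{-1}U$ is an orthogonal projection,
\[
\sum_i\gamma_i=\tr\big(U^\top(UU^\top)^{-1}UR\big)\le\tr R=n_\ell .
\]
The matrix $S_{\ell-1}^{-1/2}S_\ell S_{\ell-1}^{-1/2}$ has eigenvalues $1+\kappa/\gamma_i$. Apply the Gelfand--Naimark theorem with $E$ its square root and $E'=S_{\ell-1}^{1/2}$. With eigenvalues in decreasing order, the vector
\[
w_i=\log\lambda_i(S_\ell)-\log\lambda_i(S_{\ell-1})
\]
is then majorized by $(\log(1+\kappa/\gamma_i))_i$. Hence $w_i>0$. Define $t_{\ell,i}=\kappa/(e^{w_i}-1)$. The function $w\mapsto\kappa/(e^w-1)$ is convex on $(0,\infty)$, so $\sum_it_{\ell,i}\le\sum_i\gamma_i\le n_\ell$. By construction,
\[
\tr S_L=\sum_i\sigma_i^2\prod_\ell(1+\kappa/t_{\ell,i}).
\]
Increasing the $t_{\ell,i}$ until their sums equal $n_\ell$ can only decrease this expression. This proves the formula.

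The choice $t_{\ell,i}=n_\ell/q$ gives the upper estimate in the theorem. The lower estimate follows from the inequality of arithmetic and geometric means and the convexity of $t\mapsto\log(1+\kappa/t)$. \qed

\end{document}
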